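\documentclass[a4paper,12pt]{article}
\usepackage[hscale=0.84,vscale=0.84,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\operatorname{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\F}{\mathbf{F}}

\title{The Entropy Loss of Separate Random Number Generation\\
from Many Correlated Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the error of separate random number generation depends on the
number $m$ of correlated sources, in the worst case over sources with side
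information at the tester. Suppose that the conditional min-entropy of every
nonempty set $S$ of sources exceeds its total output length by
$|S|\ln C+\ln r$. The known second-moment bound needs $\ln r$ to exceed
$m\ln(1+1/C)$. We prove that, as $m\to\infty$ and then $C\to\infty$, half of
this amount is necessary and sufficient, and we determine the error exponent in
the same limit. For $r=1$ and $m/C\to s$, the optimal error converges to
$2\cN(\sqrt s/2)-1$, where $\cN$ is the standard normal distribution function.
Pure random binning attains these limits. Affine maps over large fields of
characteristic two need the full second-moment amount whenever $C+1$ is a power
of two. For $C=1$, the value of $r$ needed for vanishing error grows
exponentially in $m$, with a base between $1.774$ and $1.997$ instead of the
known $2$; the exact base is left open. We also find the best constant in the
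corresponding one-shot converse.
\end{abstract}

\section{Introduction}

A basic question about random number generation is how much entropy has to be
given up to make the output nearly uniform. For one source and error $\epsilon$,
the leftover hash lemma \cite{ILL} loses $2\ln(1/\epsilon)+O(1)$ nats, and no
hash family does better on all sources \cite{RT}. For several sources that are
processed separately, earlier work falls into two groups.

The first group concerns block sources, in which each source has enough entropy
given all the preceding ones. Chung and Vadhan \cite{CV} showed that the loss for
each of $m$ blocks is $\ln m+2\ln(1/\epsilon)$, up to an additive constant.

The second group allows arbitrary correlation and asks only that every set of
sources have enough joint entropy. It includes the distributed leftover hash
lemma \cite{Wul,Chou}, the output statistics of random binning \cite{YAG}, and
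the one-shot bounds of Yang \cite{Yang}. Suppose that the conditional min-entropy
of each nonempty set $S$ of sources exceeds its output length by
$|S|\ln C+\ln r$. Here $\ln C$ is a margin kept by each source, and $\ln r$ is a
margin common to all sets. Then \cite[Corollary~3.7]{Yang} bounds the mean error
of any independent $1$-random-bin maps (a class containing all pairwise
independent hash families) by
\begin{equation}\label{eq:yang}
\frac12\sqrt{\frac{(1+1/C)^m-1}{r}}.
\end{equation}
The case $C=1$ gives the term $\frac12\sqrt{2^m-1}\,r^{-1/2}$ of
\cite[Lemma~3.8]{Yang}, and the converse \cite[Lemma~3.10]{Yang} has a factor
$2^m-1$ as well. To our knowledge, \eqref{eq:yang} is the best known dependence
on $m$ under this hypothesis.

Is the exponential factor a property of the problem or of the second moment
method? It turns out to be partly each. Our results, all in the worst case over
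sources, are as follows.

1) As $m\to\infty$ and then $C\to\infty$, the least $\ln r$ giving a vanishing
error is asymptotically $m/(2C)$, half of what \eqref{eq:yang} requires. The
error exponent is determined in the same limit (Theorem~\ref{thm:main}). For
$r=1$ and $m/C\to s$ we find the limit of the error itself
(Theorem~\ref{thm:normal}), and hence the loss per source up to $o(1)$. Pure
random binning attains these limits, and the matching lower bounds, which use
side information, hold even for extractors designed for the source.

2) For $C=1$, the coefficient $\frac12\sqrt{2^m-1}$ is optimal within a factor
$\sqrt{2/\pi}$ as $r\to\infty$. For vanishing error, $r=1.774^m$ is not enough,
while $r=1.997^m$ is (Corollary~\ref{cor:one}). We do not close this gap.

3) If $C+1$ is a power of two, then \eqref{eq:yang} gives the exact threshold for
affine maps over large fields of characteristic two (Theorem~\ref{thm:affine}).
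So full independence beats pairwise independence by a number of nats linear in
$m$. For one source, by contrast, the bound for universal hashing is matched
within a constant factor by every four-wise independent family \cite{RC}.

4) The best constant in the converse of \cite{Yang} is
$\binom{m}{\lfloor m/2\rfloor}$ (Theorem~\ref{thm:converse}).

Section~\ref{sec:form} formulates the problem. Section~\ref{sec:lower} proves the
lower bounds. Section~\ref{sec:refined} analyzes pure random binning beyond the
second moment, and Section~\ref{sec:many} combines the two.

We end with some notation. We write $[m]=\{1,\dots,m\}$ and
$t_+=\max\{t,0\}$. For $S\subseteq[m]$, $x_S$ is the subtuple $(x_i)_{i\in S}$,
except that for the sizes $M_i$ and $n_i$ the symbols $M_S$ and $n_S$ denote
products over $S$. All alphabets are finite, except that side information may be
countable. Logarithms are natural.

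\section{Problem Formulation}\label{sec:form}

Let $X=(X_0,X_1,\dots,X_m)$, where $X_0$ is the side information of the tester.
Source $i\in[m]$ is processed by an extractor $\varphi_i:\cX_i\to\cY_i$, with
$M_i=|\cY_i|$. The error $d(X\mid\varphi)$ is the statistical distance between
$(X_0,\varphi_1(X_1),\dots,\varphi_m(X_m))$ and $(X_0,Y)$, where $Y$ is uniform
on $\prod_i\cY_i$ and independent of $X_0$. Throughout, $\Phi$ is a tuple of
independent \emph{pure-random-bin maps}, that is, each $\Phi_i$ is uniform over
all maps $\cX_i\to\cY_i$.

\begin{definition}[Slack]
For $r,C\ge1$, the source $X$ has \emph{slack} $(r,C)$ if
\begin{equation}\label{eq:slack}
P_{X_S\mid X_0}(x_S\mid x_0)\le\frac{1}{rC^{|S|}M_S}
\end{equation}
for all nonempty $S\subseteq[m]$ and all $x$ of positive probability.
\end{definition}

\begin{definition}[Optimal error and threshold]
Let
\[
\delta(m,r,C):=\sup\min_\varphi d(X\mid\varphi),
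\]
where the supremum is over all alphabets and all $X$ with slack $(r,C)$, and let
\[
\rho^*(C):=\inf\Bigl\{\rho>0:\lim_{m\to\infty}\delta(m,\e^{\rho m},C)=0\Bigr\}.
\]
\end{definition}

The function $\delta$ is nonincreasing in $r$ and $C$. By \eqref{eq:yang},
$\rho^*(C)\le\ln(1+1/C)$.

\section{One-Shot Lower Bounds}\label{sec:lower}

We first show that pure random binning is optimal in the worst case.

\begin{lemma}\label{lem:reduce}
$\delta(m,r,C)=\sup\E\,d(X\mid\Phi)$, where the supremum is over sources with
slack $(r,C)$. It is unchanged if $X_0$ is required to be constant.
\end{lemma}

\begin{proof}
The error is an average over the values of $X_0$, and a minimum is at most a
mean. It therefore suffices to show that $\delta\ge\E\,d(X\mid\Phi)$ when $X_0$
is constant.

Let $\iota_i:\cX_i\to[n]$ be independent uniformly random injections, independent
of $X$. Put $X_0'=(\iota_i)_{i\in[m]}$ and $X_i'=\iota_i(X_i)$. Then $X'$ has
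slack $(r,C)$, and $d(X'\mid\varphi)=\E\,d(X\mid\varphi\circ\iota)$ for every
$\varphi$. Replacing the injections by uniformly random maps changes this mean by
at most $\sum_i|\cX_i|^2/n$. After the replacement, the values of
$\varphi_i\circ\iota_i$ are independent with a common law $Q_i$, and the mean
equals
\[
\frac1{M_{[m]}}\sum_y g\bigl(Q_1(y_1),\dots,Q_m(y_m)\bigr).
\]
Here
\begin{equation}\label{eq:g}
g(q_1,\dots,q_m):=\E\Bigl(1-\sum_xP_X(x)\prod_{i}M_i\,b_{i,x_i}\Bigr)_+,
\end{equation}
and the $b_{i,v}$ are independent Bernoulli variables with means $q_i$.

The second derivative of $g$ in $q_i$ is a sum, over pairs of distinct symbols,
of expectations of terms $h(a+b+c)-h(a+b)-h(a+c)+h(a)$ with $h(t)=(1-t)_+$ and
$b,c\ge0$. These terms are nonnegative, so $g$ is convex in each argument.
Jensen's inequality, applied to each $y_i$ in turn, bounds the mean below by
$g(1/M_1,\dots,1/M_m)=\E\,d(X\mid\Phi)$. Now let $n\to\infty$.
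\end{proof}

Let $N,N_1,N_2,\dots$ be independent Poisson variables of mean $C$, and define
\[
W:=\prod_{i=1}^m\frac{N_i}{C},\qquad
\beta_C(\alpha):=\ln\E\Bigl(\frac NC\Bigr)^{\alpha},\qquad
\kappa(C):=\beta_C'(1)=\E\Bigl[\frac NC\ln\frac NC\Bigr]>0.
\]

\begin{lemma}\label{lem:product}
If $r$ is an integer and $W_1,\dots,W_r$ are independent copies of $W$, then
\[
\delta(m,r,C)\ge\E(1-\overline W)_+,\qquad \overline W:=\frac1r\sum_{j=1}^rW_j.
\]
\end{lemma}

\begin{proof}
Take $M_i=M$ and $n=\lceil CM\rceil$. Let $X_i=(J,U_i)$, where $J$ is uniform on
$[r]$, each $U_i$ is uniform on $[n]$, and all are independent. This source has
slack $(r,C)$. For $q_i=1/M$, the sum in \eqref{eq:g} is
$r^{-1}\sum_j\prod_i(MB_{ij}/n)$, where the $B_{ij}$ are independent binomial
variables with parameters $(n,1/M)$. Let $M\to\infty$ and use
Lemma~\ref{lem:reduce}.
\end{proof}

\begin{theorem}\label{thm:lower}
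Let $C\ge1$.
\begin{enumerate}
\item[(a)] For fixed $m$,
$\liminf_{r\to\infty}\sqrt r\,\delta(m,r,C)\ge\sqrt{((1+1/C)^m-1)/(2\pi)}$.
\item[(b)] If $0\le\rho<\kappa(C)$, then $\delta(m,\e^{\rho m},C)\to1$ as
$m\to\infty$.
\item[(c)] If $\rho>\kappa(C)$, then
\[
\limsup_{m\to\infty}-\frac1m\ln\delta(m,\e^{\rho m},C)
\le\max_{1\le\alpha\le2}\frac{(\alpha-1)\rho-\beta_C(\alpha)}{\alpha}.
\]
The maximum equals $\frac12(\rho-\ln(1+1/C))$ when
$\rho\ge2\beta_C'(2)-\beta_C(2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may round $r$ up and apply Lemma~\ref{lem:product}.

(a) The variance of $W$ is $(1+1/C)^m-1$. Apply the central limit theorem; the
bounded second moment gives uniform integrability.

(b) For $0<\gamma<1$,
\[
1-\delta\le\E\min\{1,\overline W\}\le\E\,\overline W^{\gamma}
\le r^{1-\gamma}\e^{m\beta_C(\gamma)}.
\]
Since $\beta_C(\gamma)/(1-\gamma)\to-\kappa(C)$ as $\gamma\uparrow1$, the right
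side tends to zero for $\gamma$ close to $1$.

(c) Write $\beta=\beta_C$ and $I(\alpha)=\alpha\beta'(\alpha)-\beta(\alpha)$. The
function $I$ is continuous and strictly increasing, with $I(1)=\kappa(C)$. Fix
$\alpha\in(1,2]$ with $I(\alpha)<\rho$. Cram\'er's theorem, applied to $\ln(N/C)$
given $N\ge1$, yields
\[
P\{W\ge\e^{m\beta'(\alpha)}\}=\e^{-mI(\alpha)+o(m)}.
\]
With probability tending to one, at least $\e^{m(\rho-I(\alpha))-o(m)}$ of the
$W_j$ reach this level, and $\beta'(\alpha)>0$. The Marcinkiewicz--Zygmund
inequality now gives, with an absolute constant $c>0$,
\[
\E(1-\overline W)_+=\tfrac12\E|\overline W-1|
\ge\frac cr\,\E\Bigl(\sum_j(W_j-1)^2\Bigr)^{1/2}
\ge\e^{-m[\rho-\beta'(\alpha)-(\rho-I(\alpha))/2]-o(m)}.
\]
If $I(2)<\rho$, take $\alpha=2$. Otherwise let $\alpha$ increase to the solution
of $I(\alpha)=\rho$. In both cases the bracket becomes
$((\alpha-1)\rho-\beta(\alpha))/\alpha$. The derivative of this expression in
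$\alpha$ is $(\rho-I(\alpha))/\alpha^2$, and $\beta(2)=\ln(1+1/C)$, which proves
the last assertion.
\end{proof}

\begin{remark}
Choosing the source at random against a fixed extractor goes back to \cite{RT},
and product sources are the hard instances in \cite{CV}.
Lemma~\ref{lem:product} mixes $r$ product sources so that all $2^m-1$ constraints
are tight at once. The number $\kappa(1)=0.5734\ldots$, or $0.827$ bits, is the
familiar entropy lost by one application of a random function \cite{Rock}.
\end{remark}

Affine maps obey a stronger lower bound, even without side information.

\begin{theorem}\label{thm:affine}
Let $C+1\ge2$ be a power of two, $r$ an integer, and $q>\max\{r,C+1\}$ a power of
two. For every $m$ there is a source with $\cX_i=\F_q^3$, $\cY_i=\F_q$, constant
$X_0$ and slack $(r,C)$ such that every tuple $\varphi$ of $\F_q$-affine maps has
\[
d(X\mid\varphi)\ge1-r\Bigl(\frac{C}{C+1}+\frac1q\Bigr)^m.
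\]
\end{theorem}

\begin{proof}
Denniston \cite{Den} proved that, for powers of two $2\le k<q$, there is a set of
$(k-1)q+k$ points in the affine plane $\F_q^2$ that meets every line in $0$ or
$k$ points. Let $B$ be such a set with $k=C+1$. Put $X_i=(U_i,J)$, where the
$U_i$ are uniform on $B$, $J$ is uniform on $r$ elements of $\F_q$, and all are
independent. Since $|B|\ge Cq$, the slack is $(r,C)$. Given $J$, the output
$\varphi_i(X_i)$ takes either one value or $|B|/k=Cq/(C+1)+1$ values. So the
joint output takes at most $r(Cq/(C+1)+1)^m$ of the $q^m$ possible values.
\end{proof}

A uniformly random affine map $\F_q^3\to\F_q$ is pairwise independent, and is one
of the $1$-random-bin maps of \cite[Example~3.4]{Yang}. For these values of $C$,
no bound valid for all $1$-random-bin maps can therefore lower the threshold
$\ln(1+1/C)$.

The last result of this section gives the best constant in
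\cite[Lemma~3.10]{Yang}.

\begin{theorem}\label{thm:converse}
For every $X$, every $\varphi$ and $0<t<1$,
\[
d(X\mid\varphi)\ge
P\Bigl\{P_{X_S\mid X_0}(X_S\mid X_0)\ge\frac1{tM_S}\text{ for some }S\ne\varnothing\Bigr\}
-\binom{m}{\lfloor m/2\rfloor}t.
\]
For no $m$ can the binomial coefficient be replaced by a smaller constant.
\end{theorem}

\begin{proof}
Condition on $X_0$. Let $Q$ be the law of the output, and let $B$ be the set of
$y$ with $M_SQ(y_S)\ge1/t$ for some $S$. The event in the statement forces the
output to lie in $B$. Under the uniform law, $M_SQ(y_S)$ is a nonnegative
martingale of mean one along any chain of sets $S$. By the theorems of Sperner
and Dilworth, $\binom m{\lfloor m/2\rfloor}$ chains cover all subsets of $[m]$.
Doob's maximal inequality bounds the uniform measure of $B$ by
$\binom m{\lfloor m/2\rfloor}t$, which proves the inequality.

For optimality, let $k=\lceil m/2\rceil$ and $\cX_i=\cY_i=\{0,\dots,M-1\}$, and
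use identity maps. The words with at least $k$ zeros have uniform measure
$u\sim\binom mkM^{-k}$ as $M\to\infty$. Obtain $X$ by drawing a uniform word and
replacing it by the zero word if it has fewer than $k$ zeros. The error is $1-u$.
For $t=M^{-k}/(1-u)$ the event in the statement has probability one, and
$u/t\to\binom mk$.
\end{proof}

\section{Refined Analysis of Pure Random Binning}\label{sec:refined}

We replace the bins by Poisson samples and thin them continuously. A R\'enyi
divergence then grows at a rate governed by the overlap of two inputs that are
consistent with the same bins. The main step is to show that this overlap cannot
be much larger than it is for independent sources.

Fix a distribution $p$ on $\prod_{i\in[m]}\cX_i$ and numbers $n_i>0$, $K\ge1$,
such that the marginals of $p$ satisfy
\begin{equation}\label{eq:spread}
p(x_S)\le K/n_S\qquad\text{for all }S\subseteq[m]\text{ and all }x.
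\end{equation}
For $\tau>0$, let $\xi_{i,v}$ ($i\in[m]$, $v\in\cX_i$) be independent Poisson
variables with means $1/(n_i\tau)$, and put
\[
L=L_\tau:=\sum_xp(x)\prod_{i=1}^mn_i\tau\,\xi_{i,x_i}.
\]
Then $\E L=1$, and $L_\tau\to1$ in all moments as $\tau\to0$.

Think of $\xi_{i,v}$ as a number of \emph{points} of class $i$ and label $v$. A
\emph{transversal} consists of one point from each class. If its labels are $x$,
its weight is $p(x)\prod_in_i\tau$, so $L$ is the total weight. When $L>0$, let
$\pi$ be the distribution on transversals proportional to weight, and let $\pi_u$
be the probability that the point $u$ is used. Thus $\sum_u\pi_u=m$. Define
\[
V_k:=\sum_u\pi_u^k .
\]
Products of such quantities with positive powers of $L$ are read as zero when
$L=0$. For $1<\alpha\le2$, define
\[
D_\alpha(\tau):=\frac{\ln\E L^\alpha}{\alpha-1},\qquad
\E_\alpha G:=\frac{\E[L^\alpha G]}{\E L^\alpha}.
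\]

\begin{lemma}\label{lem:derivative}
If $h$ is continuously differentiable on $[0,\infty)$ and $h'$ has polynomial
growth, then
\begin{equation}\label{eq:flow}
\tau\frac{\mathrm d}{\mathrm d\tau}\E\,h(L)
=\E\sum_u\bigl[h(L-L\pi_u)-h(L)+L\pi_uh'(L)\bigr].
\end{equation}
In particular,
\begin{equation}\label{eq:renyiflow}
\tau D_\alpha'(\tau)\le\frac\alpha2\E_\alpha V_2+\Bigl(1-\frac\alpha2\Bigr)\E_\alpha V_3 .
\end{equation}
\end{lemma}

\begin{proof}
A Poisson variable $\xi$ of mean $\lambda$ satisfies
$\lambda\frac{\mathrm d}{\mathrm d\lambda}\E f(\xi)=\E[\xi(f(\xi)-f(\xi-1))]$.
Our means are proportional to $1/\tau$, and deleting $u$ turns $L$ into
$L-L\pi_u$. This gives the first two terms in \eqref{eq:flow}. The explicit
factor $\tau^m$ in $L$ contributes $mLh'(L)$, which is the third.

The power series of $(1-x)^\alpha-1+\alpha x$ has nonnegative coefficients with
sum $\alpha-1$, and it starts with $\frac12\alpha(\alpha-1)x^2$. On $[0,1]$ it is
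therefore at most $(\alpha-1)[\frac\alpha2x^2+(1-\frac\alpha2)x^3]$. Taking
$h(x)=x^\alpha$ proves \eqref{eq:renyiflow}.
\end{proof}

Draw $k$ independent transversals from $\pi$, and write $\langle\cdot\rangle$ for
the average over this draw. Let $\cP_i$ be the partition of $[k]$ that records
which of them use the same point of class $i$, and let $|\cP_i|$ be its number of
blocks.

\begin{lemma}\label{lem:replica}
Let $k\ge2$. For nonnegative functions $z_i$ on the partitions of $[k]$,
\begin{equation}\label{eq:replica}
\E\Bigl[L^k\Bigl\langle\prod_iz_i(\cP_i)\Bigr\rangle\Bigr]
\le K^{k-1}\prod_i\sum_{\cP}z_i(\cP)\,\tau^{k-|\cP|}.
\end{equation}
Moreover, for every positive random variable $G$ with $\ln G$ bounded,
\begin{equation}\label{eq:transfer}
\E_\alpha\ln G\le\ln\E[L^kG]-(k-1)D_\alpha .
\end{equation}
\end{lemma}

\begin{proof}
By linearity, it suffices to prove \eqref{eq:replica} when each $z_i$ is the
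indicator of one partition $\cP_i$. The expected number of ways to choose
distinct points of class $i$ with prescribed labels, one for each block of
$\cP_i$, is $(n_i\tau)^{-|\cP_i|}$. The left side is therefore
\[
\prod_i(n_i\tau)^{k-|\cP_i|}\sum p(x^{(1)})\cdots p(x^{(k)}),
\]
where the sum is over tuples for which $l\mapsto x_i^{(l)}$ is constant on each
block of $\cP_i$, for every $i$. Let $S_l$ be the set of $i$ for which $l$ is not
the least element of its block in $\cP_i$. The labels $x^{(l)}_{S_l}$ are
determined by $x^{(1)},\dots,x^{(l-1)}$. Summing over $x^{(k)},\dots,x^{(1)}$ in
this order and using \eqref{eq:spread}, we bound the sum by
$\prod_{l=2}^kK/n_{S_l}$. Each $i$ belongs to exactly $k-|\cP_i|$ of the sets
$S_l$, so \eqref{eq:replica} follows.

Jensen's inequality gives
\[
\E_\alpha\ln G+(k-\alpha)\E_\alpha\ln L\le\ln\E[L^kG]-(\alpha-1)D_\alpha .
\]
Applied to $L^{1-\alpha}$, it also gives $\E_\alpha\ln L\ge D_\alpha$. Together
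these prove \eqref{eq:transfer}.
\end{proof}

The next lemma is the main estimate. For independent sources with marginals
$1/n_i$ and small $\tau$, the overlap $V_2$ is about $m\tau$.

\begin{lemma}\label{lem:overlap}
There is an absolute constant $C_0$ such that, for $C\ge C_0$,
$\Lambda=\frac1{10}\ln C$ and $0<\tau\le1/C$,
\[
\E\bigl[L^3\e^{2\Lambda(V_2+V_3-m\tau)}\bigr]\le K^2\e^{5m\tau}.
\]
\end{lemma}

\begin{proof}
Let $z=\Lambda/\tau$ and $k=3$, and put
\[
G:=\Bigl\langle\prod_i\bigl(1+z\,1\{|\cP_i|=1\}\bigr)\Bigr\rangle
=\sum_{S\subseteq[m]}z^{|S|}\sum_{u_S}\pi(u_S)^3,
\]
where $\pi(u_S)$ is the marginal of $\pi$ on the classes in $S$. By
\eqref{eq:replica},
\[
\E[L^3G]\le K^2\bigl(1+3\tau+(1+z)\tau^2\bigr)^m\le K^2\e^{(\Lambda+4)m\tau}.
\]
On the other hand, Propositions~\ref{prop:entropy} and~\ref{prop:scalar} give,
whenever $L>0$,
\[
\ln G\ge\sum_u\pi_u\,\ell(z\pi_u^2)\ge2\Lambda(V_2+V_3)-(\Lambda+1)m\tau .
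\]
Substituting the second estimate into the first proves the lemma.
\end{proof}

\begin{theorem}\label{thm:renyi}
Assume \eqref{eq:spread}.
\begin{enumerate}
\item[(a)] If $C\ge C_0$ and $1<\alpha\le2$, then
$D_\alpha(1/C)\le\ln K+\dfrac{\alpha m}{2C}\Bigl(1+\dfrac{25}{\ln C}\Bigr)$.
\item[(b)] $D_{1.1}(1)\le\ln K+m(\ln2-0.002)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Lemma~\ref{lem:overlap} and \eqref{eq:transfer} give, for $\tau\le1/C$,
\[
2\Lambda\bigl(\E_\alpha[V_2+V_3]-m\tau\bigr)\le5m\tau+2(\ln K-D_\alpha).
\]
Whenever $D_\alpha(\tau)\ge\ln K$, inequality \eqref{eq:renyiflow} therefore
yields $D_\alpha'(\tau)\le\frac{\alpha m}2(1+\frac5{2\Lambda})$. Since
$D_\alpha(0+)=0\le\ln K$, we may integrate from the last $\tau\in[0,1/C]$ at
which $D_\alpha\le\ln K$.

(b) Let $\alpha=1.1$, and put
\[
q_k=\frac{\E_\alpha V_k}{m},\qquad \sigma=\frac{\tau}{1+\tau},\qquad
\eta(\tau)=\ln(1+\tau)-\frac{D_\alpha(\tau)-\ln K}{m}.
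\]
We use Lemma~\ref{lem:replica} twice, with $G=\langle\prod_iz(\cP_i)\rangle$ and
Jensen's bound $\ln G\ge\sum_i\langle\ln z(\cP_i)\rangle$.

First take $k=2$, with $z=\e^\theta$ on the one-block partition and $z=1$ on the
other. By Hoeffding's lemma, for $\theta\ge0$,
\[
\theta q_2\le\ln(1-\sigma+\sigma\e^\theta)+\eta\le\theta\sigma+\theta^2/8+\eta .
\]
Hence $\eta\ge0$ and $q_2\le\sigma+\sqrt{\eta/2}$.

Next take $k=3$, with $z=1/4$ on the two-block partitions and $z=1$ on the
others. The mean number of $i$ with $|\cP_i|=2$ is $3(V_2-V_3)$, so
\[
-3(q_2-q_3)\ln4\le\ln\bigl(1-\tfrac54\sigma(1-\sigma)\bigr)+2\eta .
\]

Suppose that $\frac12\le\tau\le1$ and $\eta(\tau)\le0.002$. Then
$\sigma(1-\sigma)\ge2/9$, and
\[
q_2-q_3\ge\frac{\ln(18/13)-0.004}{3\ln4}>0.0772.
\]
By \eqref{eq:renyiflow},
\[
\tau\eta'(\tau)\ge\sigma-q_2+0.45(q_2-q_3)>0.0347-0.0317=0.003.
\]
Thus $\eta$ cannot cross the level $0.002$ downward on $[\frac12,1]$. Nor can it
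stay below that level, because $\eta(\frac12)\ge0$ and $0.003\ln2>0.002$. Hence
$\eta(1)\ge0.002$.
\end{proof}

It remains to pass from $D_\alpha$ to statistical distance.

\begin{lemma}\label{lem:distance}
Let $X$ have slack $(r,C)$ and constant $X_0$. Take $p=P_X$, $n_i=CM_i$ and
$\tau=1/C$. Then
\begin{equation}\label{eq:poisson}
\E\,d(X\mid\Phi)\le\E(1-L)_+ .
\end{equation}
If $b\ge0$ and $1<\alpha\le2$ are such that $D_\alpha(1/C)\le\ln K+bm$ holds in
every instance of \eqref{eq:spread}, for every $m$, then
\[
\E(1-L)_+\le m^{1/\alpha}\bigl(\e^{bm}/r\bigr)^{1-1/\alpha}.
\]
\end{lemma}

\begin{proof}
A convex function $f$ satisfies $f(j)\ge f(0)+j(f(1)-f(0))$ for all integers
$j\ge0$. So replacing a Bernoulli variable by a Poisson variable of the same mean
cannot decrease the mean of $f$. Doing this for one variable at a time in
\eqref{eq:g}, with $q_i=1/M_i$, proves \eqref{eq:poisson}.

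Let $L^x$ be the value of $L$ after one point of label $x_i$ is added to each
class $i$. The identity $\E[\xi f(\xi)]=\E\xi\cdot\E f(\xi+1)$ gives
\begin{equation}\label{eq:palm}
\E[Lf(L)]=\sum_xp(x)\E f(L^x).
\end{equation}
Put $\Gamma^x=L^x-L$ and $\gamma=\sum_xp(x)\E(\Gamma^x)^{\alpha-1}$. Both $L$ and
$\Gamma^x$ are nondecreasing in the independent counts. Harris's inequality and
$\e^{-t}\ge1-t^{\alpha-1}$ therefore give, for $\theta>0$,
\[
-\frac{\mathrm d}{\mathrm d\theta}\ln\E\,\e^{-\theta L}
=\frac{\sum_xp(x)\E\,\e^{-\theta L-\theta\Gamma^x}}{\E\,\e^{-\theta L}}
\ge\sum_xp(x)\E\,\e^{-\theta\Gamma^x}\ge1-\theta^{\alpha-1}\gamma .
\]
Hence $\ln\E\,\e^{\theta(1-L)}\le\theta^\alpha\gamma$. Using
$t_+\le\e^{\theta t-1}/\theta$ with $\theta=\gamma^{-1/\alpha}$, we obtain
$\E(1-L)_+\le\gamma^{1/\alpha}$.

Now $\Gamma^x\le\sum_i\Gamma_i^x$, where $\Gamma^x_i$ is the weight of the
transversals that use the added point of class $i$. Fix $i$ and $x_i$ with
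$p(x_i)>0$. By \eqref{eq:slack}, the conditional distribution
$p(\cdot\mid x_i)$ on the other $m-1$ classes satisfies \eqref{eq:spread} with
$K=1/(rn_ip(x_i))\ge1$. If $\tilde L$ is the total weight for this distribution,
then $\Gamma_i^x=\tilde L^{x}/(rCK)$. By \eqref{eq:palm} for $\tilde L$, the
conditional mean of $(\Gamma_i^x)^{\alpha-1}$ given $x_i$ is
\[
(rCK)^{1-\alpha}\,\E\tilde L^\alpha\le(\e^{bm}/r)^{\alpha-1}.
\]
This also holds for $m=1$, where $\tilde L=1$. Since $t^{\alpha-1}$ is
subadditive, $\gamma\le m(\e^{bm}/r)^{\alpha-1}$.
\end{proof}

\begin{remark}
Three ingredients above come from earlier work.

1) Condition \eqref{eq:spread} is a form of the spread condition of
\cite{ALWZ,FKNP}. Viewing $L$ as a likelihood ratio and $\pi$ as a posterior
distribution follows \cite{MNSZ}, where a truncated second moment is used.

2) Differentiating an information measure in the noise level is the method behind
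the area theorem of coding theory \cite{MMU}.

3) The use of Harris's inequality in Lemma~\ref{lem:distance} is taken from the
proof of Janson's inequality \cite{Jan}.

The new step is Lemma~\ref{lem:overlap}, which bounds the overlap with the sharp
leading constant.
\end{remark}

\section{Optimal Performance for Many Sources}\label{sec:many}

Lemmas~\ref{lem:reduce} and~\ref{lem:distance} turn Theorem~\ref{thm:renyi} into
one-shot bounds.

\begin{theorem}\label{thm:upper}
Let $X$ have slack $(r,C)$. If $C\ge C_0$ and $1<\alpha\le2$, then
\[
\E\,d(X\mid\Phi)\le m^{1/\alpha}\exp\Bigl\{-\Bigl(1-\frac1\alpha\Bigr)
\Bigl[\ln r-\frac{\alpha m}{2C}\Bigl(1+\frac{25}{\ln C}\Bigr)\Bigr]\Bigr\}.
\]
If $C=1$, then $\E\,d(X\mid\Phi)\le m^{10/11}(1.9961^m/r)^{1/11}$. The same bounds
hold for $\delta(m,r,C)$.
\end{theorem}

\begin{remark}
For an arbitrary source, the bounds on $\E\,d(X\mid\Phi)$ hold after adding the
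probability that \eqref{eq:slack} fails at $x=X$ for some $S$, as in
\cite[Lemma~3.8]{Yang}. On that event, replace $X_1,\dots,X_m$ by independent
uniform symbols from new alphabets of sizes $\lceil rCM_i\rceil$. The modified
source has slack $(r,C)$, and a pure-random-bin map on the enlarged alphabet
restricts to one on the original alphabet.
\end{remark}

For large $C$ the first bound meets Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:main}
For $C\ge C_0$,
\[
\frac1{2C}-\frac1{6C^2}\le\rho^*(C)\le\frac1{2C}\Bigl(1+\frac{25}{\ln C}\Bigr).
\]
Moreover, let $\theta>1/2$. The lower and upper limits, as $m\to\infty$, of
\[
-\frac Cm\ln\delta\bigl(m,\e^{\theta m/C},C\bigr)
\]
both converge, as $C\to\infty$, to
\[
\mathsf E(\theta):=\begin{cases}
\bigl(\sqrt\theta-\sqrt{1/2}\bigr)^2,&1/2<\theta\le2,\\
(\theta-1)/2,&\theta\ge2.
\end{cases}
\]
\end{theorem}

\begin{proof}
The functions $x\ln x$ and $x^\alpha$, for $1\le\alpha\le2$, have nonnegative
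fourth derivatives, so they lie above their cubic Taylor polynomials at $1$. The
second and third central moments of $N/C$ are $1/C$ and $1/C^2$. Hence, uniformly
in $\alpha$,
\[
\kappa(C)\ge\frac1{2C}-\frac1{6C^2},\qquad
\beta_C(\alpha)\ge\frac{\alpha(\alpha-1)}{2C}-O(C^{-2}).
\]
The lower bound on $\rho^*(C)$ follows from Theorem~\ref{thm:lower}(b). The upper
bound follows from Theorem~\ref{thm:upper} with $\alpha$ close to $1$.

For the exponent, observe that
$\mathsf E(\theta)=\max_{1\le\alpha\le2}(1-1/\alpha)(\theta-\alpha/2)$.
Theorem~\ref{thm:upper} shows that the lower limit is at least
$\mathsf E(\theta)-O(1/\ln C)$. For large $C$ we have
$\theta/C>\rho^*(C)\ge\kappa(C)$, so Theorem~\ref{thm:lower}(c) applies and shows
that the upper limit is at most $\mathsf E(\theta)+O(1/C)$.
\end{proof}

In the same limit, \eqref{eq:yang} gives the exponent $(\theta-1)_+/2$. It is
optimal for $\theta\ge2$ and strictly suboptimal for $1/2<\theta<2$.

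Without a common margin, the error itself has a limit.

\begin{theorem}\label{thm:normal}
If $m\to\infty$ and $m/C\to s\in(0,\infty)$, then
\[
\delta(m,1,C)\to2\cN(\sqrt s/2)-1 .
\]
Consequently, for fixed $0<\epsilon<1$, the least margin $\ln C$ per source that
guarantees error $\epsilon$ with $r=1$ is
\[
\ln m-2\ln\Bigl(2\cN^{-1}\Bigl(\frac{1+\epsilon}2\Bigr)\Bigr)+o(1).
\]
\end{theorem}

\begin{proof}
Let $Z$ be standard normal and $Z_t=\e^{\sqrt tZ-t/2}$. Then
$\E(1-Z_s)_+=2\cN(\sqrt s/2)-1$.

For the lower bound, put $a_i=N_i/C-1$. With probability tending to one,
$|a_i|\le C^{-2/5}$ for all $i$, and then
$\ln W=\sum_ia_i-\frac12\sum_ia_i^2+o(1)$. The first sum converges in
distribution to $\sqrt sZ$, and the second converges in probability to $s$. Now
use Lemma~\ref{lem:product} with $r=1$.

For the upper bound, by Lemma~\ref{lem:reduce} and \eqref{eq:poisson} it suffices
to bound $\E(1-L_{1/C})_+$ uniformly over the instances of \eqref{eq:spread} with
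$K=1$. The function $(1-x)_+$ is a uniform limit of smooth convex functions $h$
for which $h''$ has compact support in $(0,\infty)$. Fix such an $h$, and put
$\psi(t,x)=\E\,h(xZ_t)$ for $0\le t\le s+1$. There is a constant $B=B(h,s)$ such
that
\[
\psi_t=\tfrac12x^2\psi_{xx},\qquad|\psi_{xxx}|\le B,\qquad0\le\psi_{xx}\le Bx .
\]
Let $F(\tau)=\E\,\psi(m/C-m\tau,L_\tau)$. Then $F(0+)=\E\,h(Z_{m/C})$ and
$F(1/C)=\E\,h(L_{1/C})$. By \eqref{eq:flow} and Taylor's formula,
\[
\tau F'(\tau)\le\E\Bigl[\tfrac12L^2\psi_{xx}\,(V_2-m\tau)+\tfrac B6L^3V_3\Bigr]
\le B\,\E\bigl[L^3\bigl((V_2-m\tau)_++V_3\bigr)\bigr].
\]
Apply \eqref{eq:replica} with $k=3$, taking one $z_i$ to be an indicator and the
others equal to $1$, and sum over $i$. This gives
\[
\E[L^3V_3]\le m\tau^2\e^{4m\tau},\qquad\E[L^3V_2]\le m(\tau+\tau^2)\e^{4m\tau}.
\]
Lemma~\ref{lem:overlap} gives $\E[L^3(V_2-m\tau)_+]\le\e^{5m\tau}/(2\Lambda)$.
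Since $m\tau\le s+1$, it follows that
\[
F(1/C)-F(0+)\le B'\int_0^{1/C}\Bigl(\min\Bigl\{m\tau,\frac1\Lambda\Bigr\}+m\tau^2\Bigr)
\frac{\mathrm d\tau}\tau ,
\]
where $B'$ depends only on $h$ and $s$. The integral is
$O((\ln\Lambda)/\Lambda+1/C)$, which tends to zero. Letting $h$ approach
$(1-x)_+$ proves the limit. The second assertion follows because $\delta$ is
monotone in $C$.
\end{proof}

\begin{remark}
In this regime \eqref{eq:yang} tends to $\frac12\sqrt{\e^s-1}$, which is vacuous
for $s\ge\ln5$. Theorem~\ref{thm:normal} says that independent sources are
asymptotically the worst. The comparison through $\psi$ is the usual one for
diffusions \cite{Haj}.
\end{remark}

Finally, we return to the case $C=1$ of \cite[Lemma~3.8]{Yang}.

\begin{corollary}\label{cor:one}
For fixed $m$,
\[
\frac{\sqrt{2^m-1}}{\sqrt{2\pi}}\le\liminf_{r\to\infty}\sqrt r\,\delta(m,r,1)
\le\frac{\sqrt{2^m-1}}2 .
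\]
As $m\to\infty$, the error $\delta(m,r,1)$ tends to $1$ for $r=1.774^m$ and to
$0$ for $r=1.997^m$. For $r=\e^{\rho m}$ with $\rho\ge0.93$, it equals
$(2^m/r)^{1/2}\e^{-o(m)}$.
\end{corollary}

\begin{proof}
Combine \eqref{eq:yang} with Theorems~\ref{thm:lower} and~\ref{thm:upper}. For a
Poisson variable $N$ of mean one, $\e^{\kappa(1)}=1.7742\ldots$ and
$2\beta_1'(2)-\beta_1(2)=\E[N^2\ln N]-\ln2=0.927\ldots$.
\end{proof}

\section{Conclusion}

The exponential dependence on $m$ in the one-shot bounds for separate random
number generation cannot be removed. For a fixed $m$ and small error, the
second-moment bound is optimal up to a constant factor. For many sources and a
large margin per source, it overstates the necessary common margin by a factor of
two, and pure random binning attains the true value.

The constant $C_0$ is large, and we have not optimized it. The main question left
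open is the value of $\rho^*(C)$ for a fixed $C$. We conjecture that
$\rho^*(C)=\kappa(C)$, so that the optimal base for $C=1$ is $1.7742\ldots$.

\appendix
\section{Useful Facts}

Define
\[
\ell(y):=\ln(1+y)-\frac{2y^2}{(1+y)^2},\qquad y\ge0.
\]

\begin{proposition}\label{prop:entropy}
Let $U=(U_1,\dots,U_m)$ have distribution $\pi$ on a product of disjoint finite
sets. For $u$ in the $i$th set, let $\pi_u=P\{U_i=u\}$. Then, for $z>0$,
\[
\ln\sum_{S\subseteq[m]}z^{|S|}\sum_{u_S}\pi(u_S)^3\ge\sum_u\pi_u\,\ell(z\pi_u^2).
\]
\end{proposition}

\begin{proof}
Put $t_u=z\pi_u^2/(1+z\pi_u^2)$. Given $U$, form a random set $T\subseteq[m]$ by
including each $i$ independently with probability $t_{U_i}$. By Jensen's
inequality, used first over $U$ and then over $T$, the left side is at least
\begin{equation}\label{eq:gibbs}
\E\ln\sum_Sz^{|S|}\pi(U_S)^2\ge\E|T|\ln z+H(T\mid U)+2\E\ln\pi(U_T).
\end{equation}

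Let $O_i=U_i$ for $i\in T$, and let $O_i$ be an erasure otherwise. The
conditional law of $U$ given $O$ is supported on a set of $\pi$-measure
$\pi(U_T)$, and the channel from $U$ to $O$ is memoryless. Hence
\[
-\E\ln\pi(U_T)\le I(U;O)\le\sum_iI(U_i;O_i).
\]
With $\bar t=\E\,t_{U_i}$, and with sums over the $i$th set,
\begin{align*}
I(U_i;O_i)&=-\sum_u\pi_ut_u\ln\pi_u+\sum_u\pi_u(1-t_u)\ln(1-t_u)-(1-\bar t)\ln(1-\bar t)\\
&\le\sum_u\pi_u\bigl(t_u^2-t_u\ln\pi_u\bigr),
\end{align*}
because $-t\le(1-t)\ln(1-t)\le-t+t^2$. If $H_{\mathrm b}$ is the binary entropy
function, the right side of \eqref{eq:gibbs} is thus at least
\[
\sum_u\pi_u\bigl[t_u\ln(z\pi_u^2)+H_{\mathrm b}(t_u)-2t_u^2\bigr].
\]
The first two terms in the bracket add up to $\ln(1+z\pi_u^2)$.
\end{proof}

\begin{proposition}\label{prop:scalar}
If $\tau>0$ is smaller than an absolute constant and
$1\le\Lambda\le\frac1{10}\ln(1/\tau)$, then
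\[
2\Lambda(x+x^2)\le(\Lambda+1)\tau+\ell(\Lambda x^2/\tau)\qquad\text{for }0\le x\le1.
\]
\end{proposition}

\begin{proof}
We have $\ell'(y)=(1-y)^2/(1+y)^3\ge0$, $\ell(y)\ge y-\frac52y^2$ and
$\ell(y)\ge\ln y-2$. The first two facts give $\ell(y)\ge\min\{y/2,1/10\}$. Put
$y=\Lambda x^2/\tau$.

If $x\le\tau^{4/5}$, then $2\Lambda x\le\Lambda\tau+y$, and
\[
2\Lambda x^2+\tfrac52y^2\le2\Lambda\tau^{8/5}+\tfrac52\Lambda^2\tau^{6/5}\le\tau .
\]
Adding these two inequalities proves the claim in this range.

If $\tau^{4/5}<x\le\tau^{1/4}$, then $x/\tau\ge8$ and
$4\Lambda\tau^{1/4}\le1/10$. So the left side is at most
$4\Lambda x\le\min\{y/2,1/10\}\le\ell(y)$.

If $x>\tau^{1/4}$, then $y\ge\tau^{-1/2}$. So
$\ell(y)\ge\frac12\ln(1/\tau)-2\ge4\Lambda$, which is at least the left side.
\end{proof}

\end{document}
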